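# An elementary proof of the weighted chi-squared limit in multivariate response sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Least squares; Multivariate response; Rank test; Sliced inverse regression

**Abstract.** Lue (2009) obtained a weighted chi-squared limit for the dimension statistic of multivariate response sliced inverse regression. We give a short proof that needs no asymptotic theory of singular values or eigenprojections. One least squares step shows that the statistic is a residual sum of squares times a factor tending to one, and the central limit theorem then applies directly. We assume iid observations, a finite positive definite predictor covariance and fixed slices. As in the original derivation, the weights must converge to constants, and the limiting weights must lose no direction spanned by the slice means. No rate of convergence is needed for the weights or for the sample covariance.

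## 1. Introduction

Sliced inverse regression (SIR) (Li, 1991) estimates the directions of a predictor vector $\mathbf X\in\mathrm R^p$ that matter for a response by comparing the means of $\mathbf X$ across slices of that response. The number of directions is inferred from the sum of the smallest eigenvalues of a kernel matrix. For a response $\mathbf Y=(Y_w)\in\mathrm R^q$, one may pool the kernel matrices of the coordinates (Aragon, 1997; Saracco, 2005). Lue (2009) proposed a version with estimated weights, called mrSIR. His Theorem 1 states that its dimension statistic is asymptotically a weighted sum of chi-squared variables.

Limits of this type have been reached in several ways. Eaton and Tyler (1991, 1994) developed the asymptotic theory of eigenvalues and singular values from an inequality of Wielandt. Bura and Cook (2001), Chiaromonte et al. (2002) and Lue (2009) combined that theory with expansions of the slice means. Robin and Smith (2000) and Bura and Yang (2011) treated general asymptotically normal matrix estimates. Portier and Delyon (2014) gave the shortest earlier argument known to us, which rests on the $\sqrt n$-convergence of two sample eigenprojections. Al-Sadoon (2017) derived a plug-in principle from the behavior of null space estimates. Chen and Fang (2019) used a second-order delta method.

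In this article we prove Lue's theorem without these results. The idea is to regress the rows of the slice mean matrix that tend to zero on the remaining rows. This makes the kernel matrix exactly block diagonal, so that the sum of its small eigenvalues is a trace. The regression and the standardization of $\mathbf X$ together amount to multiplication by one nearly orthogonal matrix. They therefore change the statistic only by a factor tending to one, and no second-order remainder has to be estimated.

Section 2 fixes the setting. The whole proof is in Sections 3 and 4.1. Section 4.2 discusses weights and slices chosen from the data. Section 5 compares the proof with earlier ones, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\to$ denotes convergence in probability and $\Rightarrow$ denotes convergence in distribution. Quantities that exist with probability tending to one may be defined arbitrarily on the remaining event.

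## 2. Regression context

### 2.1. The mrSIR statistic

Our sampling assumption is the following.

**(A1)** The pairs $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, are iid copies of $(\mathbf X,\mathbf Y)$, and $\Sigma=\operatorname{cov}(\mathbf X)$ is finite and positive definite. The range of each $Y_w$ is divided into $h_w$ fixed slices of positive probability.

Let $\mathbf Z=\Sigma^{-1/2}(\mathbf X-E\mathbf X)$ and $h=\sum_w h_w$. Let $\tilde Y_w$ be the slice label of $Y_w$, and put $f_{sw}=\Pr(\tilde Y_w=s)^{1/2}$, with sample version $\hat f_{sw}$. Write $\bar{\mathbf Z}_{sw}$ for the mean of the standardized observations $\hat\Sigma^{-1/2}(\mathbf X_i-\bar{\mathbf X})$ in slice $s$ of $Y_w$.

Given weights $\hat a_w\ge0$, let $\bar{\mathbf Z}_{\cdot\cdot}$ be the $p\times h$ matrix with columns $\hat a_w\hat f_{sw}\bar{\mathbf Z}_{sw}$. The sample kernel matrix and the dimension statistic are

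$$
\hat{\bar\Theta}=\bar{\mathbf Z}_{\cdot\cdot}\bar{\mathbf Z}_{\cdot\cdot}',\qquad
\hat T_m=n\sum_{j=m+1}^p\hat\rho_j,
$$

where $\hat\rho_1\ge\dots\ge\hat\rho_p$ are the eigenvalues of $\hat{\bar\Theta}$.

### 2.2. Population quantities

Let $C_w$ be the $p\times h_w$ matrix with columns $f_{sw}E(\mathbf Z\mid\tilde Y_w=s)$. For constants $a_w\ge0$, put

$$
C=(a_1C_1,\dots,a_qC_q),\qquad \bar\Theta=CC',\qquad \kappa=\operatorname{rank}(\bar\Theta).
$$

Lue first defines $\bar\Theta$ without slicing, but takes its rank to equal that of $C$. Only the rank of $C$ matters here.

Write $C=\Gamma_1D\Psi_1'$ for a singular value decomposition in which $D$ is $\kappa\times\kappa$ and invertible. Complete $\Gamma_1$ and $\Psi_1$ to orthogonal matrices $(\Gamma_1,\Gamma_0)$ and $(\Psi_1,\Psi_0)$. We require of the weights the two properties used in Lue (2009, Section 4.1).

**(A2)** For every $w$, $\hat a_w\to a_w$ and $\Gamma_0'C_w=0$.

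The second property is automatic if $a_w>0$ whenever $C_w\ne0$.

### 2.3. The limiting covariance

Let $f_w=(f_{1w},\dots,f_{h_ww})'$ and $Q_{f_w}=I-f_wf_w'$. Split the rows of $\Psi_0$ into blocks $\Psi_{0w}$ of order $h_w\times(h-\kappa)$. Let $\xi_w$ be the $(p-\kappa)\times h_w$ random matrix with columns

$$
\xi_{sw}=f_{sw}^{-1}\,1\{\tilde Y_w=s\}\,\Gamma_0'\mathbf Z .
$$

These columns have mean zero by (A2). Let $V_{ww'}$ have $(s,s')$th block $\operatorname{cov}(\xi_{sw},\xi_{s'w'})$, and define

$$
\Omega=\sum_{w,w'}a_wa_{w'}(\Psi_{0w}'Q_{f_w}\otimes I_{p-\kappa})\,V_{ww'}\,(Q_{f_{w'}}\Psi_{0w'}\otimes I_{p-\kappa}).\tag{1}
$$

This is Lue's $\Omega$. Indeed, $V_{ww}$ is block diagonal with blocks $\Gamma_0'\operatorname{cov}(\mathbf Z\mid\tilde Y_w=s)\Gamma_0$, so it is his $V_w$. For $w\ne w'$ he writes the blocks as $\Gamma_0'\operatorname{cov}(\mathbf Z|\tilde Y_w=s,\mathbf Z|\tilde Y_{w'}=s')\Gamma_0$. In his derivation these are the limiting cross-covariances of the normalized slice means. Our definition makes them explicit, since the mean $\bar{\mathbf X}_{sw}$ of the predictors in a slice satisfies

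$$
\sqrt n\,f_{sw}\Gamma_0'\Sigma^{-1/2}\{\bar{\mathbf X}_{sw}-E(\mathbf X\mid\tilde Y_w=s)\}
=\frac{f_{sw}^2}{\hat f_{sw}^2}\,\frac1{\sqrt n}\sum_i\xi_{sw,i}.
$$

## 3. Reduction to a residual sum of squares

For a $p\times h$ matrix $N$, let $\tau(N)$ be the sum of the $p-\kappa$ smallest eigenvalues of $NN'$. Thus $\hat T_\kappa=n\,\tau(\bar{\mathbf Z}_{\cdot\cdot})$. If $L$ is $p\times p$, and $l_-$ and $l_+$ are the smallest and largest eigenvalues of $L'L$, then

$$
l_-\,\tau(N)\le\tau(LN)\le l_+\,\tau(N).\tag{2}
$$

To see this, recall the Courant–Fischer formula: the $j$th largest squared singular value of $N$ is $\max_{\dim S=j}\min_{x\in S,\|x\|=1}\|Nx\|^2$. Insert $l_-\|Nx\|^2\le\|LNx\|^2\le l_+\|Nx\|^2$ and sum over $j>\kappa$.

**Proposition 1.** *Let $M$ and $W$ be random matrices, depending on $n$, such that $M\to C$, $W\to I_p$ and $\sqrt n\,\Gamma_0'M\Rightarrow G$. Then $n\,\tau(WM)\Rightarrow\|G\Psi_0\|^2$.*

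**Proof.** Put $M_1=\Gamma_1'M$ and $M_0=\Gamma_0'M$, so that $M_1\to D\Psi_1'$ and $M_0\to0$. Since $M_1M_1'\to D^2$, this matrix is invertible with probability tending to one. Regress the rows of $M_0$ on those of $M_1$. This gives $M_0=BM_1+R$ with $RM_1'=0$, where

$$
B=M_0M_1'(M_1M_1')^{-1},\qquad R=M_0\{I-M_1'(M_1M_1')^{-1}M_1\}.
$$

Here $B\to0$, and the matrix in braces tends to $I-\Psi_1\Psi_1'=\Psi_0\Psi_0'$. Hence $n\|R\|^2\Rightarrow\|G\Psi_0\|^2$.

Because $M=\Gamma_1M_1+\Gamma_0M_0$, we have the exact factorization

$$
WM=LN,\qquad L=W(\Gamma_1+\Gamma_0B,\ \Gamma_0),\qquad N=\begin{pmatrix}M_1\\R\end{pmatrix}.
$$

The matrix $NN'$ is block diagonal, with blocks $M_1M_1'\to D^2$ and $RR'\to0$. With probability tending to one, its $p-\kappa$ smallest eigenvalues are therefore those of $RR'$, and then $\tau(N)=\|R\|^2$. Finally $L'L\to I_p$, so (2) gives

$$
n\,\tau(WM)=\{1+o_p(1)\}\,n\|R\|^2\Rightarrow\|G\Psi_0\|^2 .\qquad\square
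$$

If $\kappa=0$, the blocks with subscript 1 are absent and $R=M_0$. If $\kappa=p$, both sides are zero.

## 4. Weighted chi-squared limit

### 4.1. Development

Let $J$ be the $h\times1$ vector of slice indicators $1\{\tilde Y_w=s\}$, with mean $\pi$ and sample mean $\bar J$. Let $A$ and $\hat A$ be the diagonal matrices with entries $a_w/f_{sw}$ and $\hat a_w/\hat f_{sw}$. Column by column, the definitions of Section 2 say that $C=E(\mathbf ZJ')A$ and

$$
\bar{\mathbf Z}_{\cdot\cdot}=WM,\qquad W=\hat\Sigma^{-1/2}\Sigma^{1/2},\qquad
M=\frac1n\sum_i\mathbf Z_i(J_i-\bar J)'\hat A .
$$

The law of large numbers and (A2) give $\hat A\to A$, $W\to I_p$ and $M\to C$. Moreover,

$$
\sqrt n\,\Gamma_0'M=\Big\{\frac1{\sqrt n}\sum_i\Gamma_0'\mathbf Z_i(J_i-\pi)'
-\Big(\frac1{\sqrt n}\sum_i\Gamma_0'\mathbf Z_i\Big)(\bar J-\pi)'\Big\}\hat A .\tag{3}
$$

The terms of the first sum are iid. They have mean zero by (A2), and finite variance because $J$ is bounded. The subtracted product is $O_p(1)\,o_p(1)$. By the central limit theorem, (3) converges in distribution to a centered normal matrix $G$ with the same covariance as $\Gamma_0'\mathbf Z(J-\pi)'A$. Proposition 1 now yields

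$$
\hat T_\kappa\Rightarrow\|G\Psi_0\|^2 .
$$

It remains to read off the covariance of $G\Psi_0$. Let $e_w$ have entries $1\{\tilde Y_w=s\}/f_{sw}$, so that $\xi_w=\Gamma_0'\mathbf Ze_w'$ and $f_w'e_w=1$. The $w$th block of $A(J-\pi)$ is $a_w(e_w-f_w)=a_wQ_{f_w}e_w$. Therefore

$$
\operatorname{vec}\{\Gamma_0'\mathbf Z(J-\pi)'A\Psi_0\}
=\sum_wa_w(\Psi_{0w}'Q_{f_w}\otimes I_{p-\kappa})\operatorname{vec}(\xi_w),
$$

whose covariance is (1). Thus $\operatorname{vec}(G\Psi_0)\sim N(0,\Omega)$. Writing its squared norm in an orthonormal eigenbasis of $\Omega$ completes the proof of the following theorem.

**Theorem 1** (Lue, 2009). *Assume (A1) and (A2), and let $\kappa=\operatorname{rank}(\bar\Theta)$. Then*

$$
\hat T_\kappa\Rightarrow\sum_{j=1}^{(p-\kappa)(h-\kappa)}c_j\chi_j ,
$$

*where the $c_j$ are the eigenvalues of $\Omega$ and the $\chi_j$ are independent $\chi^2_1$ variables.*

No linearity, coverage or constant covariance condition was used. The responses may be arbitrarily dependent, the singular values of $C$ may be repeated, and $\Omega$ may be singular.

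### 4.2. Weights and slices chosen from the data

Lue chooses the weights as follows. Let $\hat\Theta_w=\sum_s\hat f_{sw}^2\bar{\mathbf Z}_{sw}\bar{\mathbf Z}_{sw}'$, and let $\hat k_w$ be the dimension selected for $Y_w$ by Li's sequential chi-squared test at a fixed level $\alpha\in(0,1)$. Let $r_w$ be the share of $\operatorname{trace}(\hat\Theta_w)$ carried by the $\hat k_w$ largest eigenvalues. Then $\hat a_w^2=r_w/\sum_vr_v$.

The next corollary checks (A2) for these weights and also allows estimated slices. Its proof is in the Appendix.

**Corollary 1.** *Assume (A1).*

(a) *If $C_w\neq0$ for every $w$, then Lue's weights satisfy (A2) with $a_w^2=1/q$.*

(b) *Suppose the sample slices of each $Y_w$ are determined by $Y_{1w},\dots,Y_{nw}$, and the fraction of observations allocated differently from the fixed slices tends to zero in probability. If (A2) holds and $\Gamma_0'E(\mathbf Z\mid Y_w)=0$ almost surely for every $w$, then the conclusion of Theorem 1 still holds.*

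Part (b) includes slicing continuous responses at sample quantiles. For positive weights, its last condition says that slicing does not lower the rank of the kernel matrix, as is the case in Lue's formulation.

If $C_w=0$, the population version of $r_w$ is $0/0$, and the convergence of the weights asserted by Lue can fail. The following example shows that this convergence cannot be omitted from the theorem.

Take $\mathbf X\sim N(0,I_2)$, let $Y_1$ be the sign of its first coordinate, and let $Y_2$ be an independent fair sign. Use two slices for each response, so that $\kappa=1$. Then $\hat\Theta_w=u_wu_w'$, where $u_w$ is the sample covariance of the standardized predictors with the standardized $Y_w$. We have $u_1\to(c,0)'$ with $c>0$, and $\sqrt n\,u_2\Rightarrow\zeta\sim N(0,I_2)$. With probability tending to one,

$$
r_1=1,\qquad r_2=1\{n\|u_2\|^2>t_\alpha\},
$$

where $t_\alpha$ is the upper $\alpha$ point of $\chi_2^2$. If $r_2=0$, then $\hat T_1=0$. Otherwise the kernel matrix is $(u_1u_1'+u_2u_2')/2$. Its determinant is $\det(u_1,u_2)^2/4$, and its larger eigenvalue tends to $c^2/2$. Hence

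$$
\hat T_1\Rightarrow\tfrac12\,\zeta_2^2\,1\{\|\zeta\|^2>t_\alpha\}.
$$

This law has an atom of mass $1-\alpha$ at zero, so it is not weighted chi-squared.

## 5. A comparison with earlier proofs

Earlier arguments pass from the matrix estimate to its small singular values through a separate perturbation result. Table 1 lists that result and the input it takes.

**Table 1.** Ingredients of four proofs.

| Proof | Spectral result used | Limit law required for |
|---|---|---|
| Lue (2009) | Eaton–Tyler theorem on singular values | $\sqrt n(\bar{\mathbf Z}_{\cdot\cdot}-C)$ |
| Portier and Delyon (2014, Proposition 6 of the arXiv version) | $\sqrt n$-convergence of left and right eigenprojections | $\sqrt n(\bar{\mathbf Z}_{\cdot\cdot}-C)$ |
| Chen and Fang (2019, Theorem 3.1) | Second-order directional differentiability of $\tau$ | $\sqrt n(\bar{\mathbf Z}_{\cdot\cdot}-C)$ |
| This article | Courant–Fischer formula | The single iid sum in (3) |

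There are two savings. First, no sample eigenvector appears in our proof, so nothing has to be shown about its convergence or its rate. Second, the limit of $\sqrt n(\bar{\mathbf Z}_{\cdot\cdot}-C)$ is never needed. Obtaining that limit requires a joint expansion of the slice means, the slice proportions, the weights and $\hat\Sigma^{-1/2}$, ordinarily under fourth moments. In Section 4.1 the last three enter only through their consistency.

The individual tools are classical. Inequality (2) is a singular value form of the theorem of Ostrowski (1959). Its use to remove an off-diagonal block at a small relative cost is familiar in numerical linear algebra (Eisenstat and Ipsen, 1995; Ipsen, 1998). Elimination was used for rank tests by Cragg and Donald (1996), and slice indicators were used in the asymptotics of SIR by Cook (2004). For $W=I_p$ and $\sqrt n(M-C)$ convergent in distribution, the conclusion of Proposition 1 follows from Eaton and Tyler (1994). Our contribution is the proof by the factorization $WM=LN$, which handles the unknown singular subspaces and the estimated standardization in one step.

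## 6. Conclusion

Under (A1) and (A2), the mrSIR dimension statistic is a residual sum of squares up to a factor tending to one. Its weighted chi-squared limit, with Lue's covariance matrix, then follows from one application of the central limit theorem. Proposition 1 makes no reference to slicing, so it applies to any other kernel matrix that satisfies its three hypotheses.

## Appendix

**Proof of Corollary 1.** (a) We have $\hat\Theta_w\to C_wC_w'$, a matrix of rank $k_w\ge1$. For each $d<k_w$, Li's statistic for dimension $d$ tends to infinity in probability, while its critical value is fixed. Hence $\Pr(\hat k_w\ge k_w)\to1$. The share of the trace carried by the $k_w$ largest eigenvalues tends to one, so $r_w\to1$ and $\hat a_w^2\to1/q$. All limiting weights are positive, so $\Gamma_0'C=0$ gives $\Gamma_0'C_w=0$.

(b) Fix $s$ and $w$. Let $d_i\in\{0,\pm1\}$ be the change in the indicator of slice $s$ for observation $i$, so that $\delta=n^{-1}\sum_id_i^2\to0$. The slice proportions keep their limits. By the Cauchy–Schwarz inequality, $n^{-1}\sum_i\mathbf Z_id_i\to0$, and so $M\to C$ still holds. In view of (3), it suffices to show that

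$$
\Delta=n^{-1/2}\sum_i\Gamma_0'\mathbf Z_id_i\to0 .
$$

Given $Y_{1w},\dots,Y_{nw}$, the $d_i$ are constants and the $\Gamma_0'\mathbf Z_i$ are independent with mean zero. Put $v_i=E(\|\Gamma_0'\mathbf Z_i\|^2\mid Y_{iw})$. For every $t>0$,

$$
E(\|\Delta\|^2\mid Y_{1w},\dots,Y_{nw})=\frac1n\sum_iv_id_i^2\le t\delta+\frac1n\sum_iv_i1\{v_i>t\}.
$$

The right side tends to $E(v_11\{v_1>t\})$, which is arbitrarily small for large $t$. The conditional second moment therefore tends to zero in probability. The conditional Chebyshev inequality and bounded convergence give $\Delta\to0$. $\square$
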